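# The Exact Cost of a General Utility in Risk-sensitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process (MDP) with a general utility of the cumulative reward is solved by adding that reward to the state and discretizing it. For accuracy $\epsilon$, the standard discretization uses about $1/\epsilon$ points. We determine how many are needed, and how long planning must take, as a function of the utility.

For every utility $U$ with finitely many power-type singularities, the answer to both questions is $\epsilon^{-\omega(U)+o(1)}$, up to factors polynomial in the size of the MDP. The exponent is $0$ for linear and exponential utilities. Otherwise it is $1/p(U)$, where $p(U)\in[1,2]$ is given in closed form. It equals $1/2$ for all remaining smooth utilities and $1$ in the presence of a concave kink. For the prospect-theory value function with curvature $\alpha$ and loss aversion $\lambda$,
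$$p(U)=1+\frac\alpha2-\frac1\pi\arctan\Big(\frac{\lambda-1}{\lambda+1}\tan\frac{\pi\alpha}2\Big).$$
With no regularity assumption, we show that no continuous, strictly increasing utility has an exponent strictly between $0$ and $1/2$. The bounds on the size of the state space are unconditional. The lower bounds on time assume the Strong Exponential Time Hypothesis (SETH).

## 1 Introduction

Reinforcement learning (RL) usually maximizes the expected cumulative reward. Investors, patients and customers also care about risk, and the classical way to express this is to maximize $\mathbb E[U(r_1+\dots+r_H)]$ for a utility function $U$. Different fields favor different utilities. Finance uses smooth concave ones, risk management uses kinked ones, and behavioral economics uses S-shaped ones with infinite slope at a reference point.

Unless $U$ is linear or exponential, the best action depends on the reward already collected. Dynamic programming then needs an enlarged state space, whose new coordinate must be discretized. Wu and Xu [21] build their learning algorithms on a uniform covering of this coordinate, with a number of points proportional to $1/\epsilon$, and they attribute the gap in their regret bounds to this step. It is natural to ask how much enlargement a given utility requires, and whether some other method could avoid the cost.

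**Our Work and Contributions.** We answer both questions in Theorem 1, through three results.

First, we give a value iteration method with an adaptive covering whose size and running time have exponent $1/p(U)$ in $1/\epsilon$ (Theorem 2). The analysis rests on a structural property of the Bellman equation. If $U$ is subharmonic, up to a constant, for a mean-zero $p$-stable Lévy process, then so is every value function of every MDP. Such functions can be approximated with about $\epsilon^{-1/p}$ linear pieces.

Second, we prove a lower bound with exponent $1/2$ for every continuous, strictly increasing utility that is neither linear nor exponential (Theorem 3). The construction uses the memoryless property of the geometric law to let the agent steer its cumulative reward at no cost, whatever its utility.

Third, we raise this lower bound to $1/p(U)$. When no $p$-stable process has the property above, a duality argument yields a mixture of translates of $U$ with a peak of shape $-|x|^p$. This peak encodes Subset Sum.

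In particular, for Lipschitz utilities in our class, the $1/\epsilon$ covering of [21] has the optimal exponent exactly when $U$ has a concave kink. For smooth utilities, essentially its square root suffices. For the parameters estimated by Tversky and Kahneman [19], the optimal exponent is $0.920\ldots$

**Related Work.** Howard and Matheson [12] solved MDPs with exponential utility on the original state space. Marthe, Garivier and Vernade [15] showed that dynamic programming on that space is limited to the linear and exponential cases. Their result concerns one method, whereas our lower bounds apply to all algorithms. State enlargement goes back to Kreps [13] and was developed by Bäuerle and Rieder [3]. Work on learning, including [2, 7, 20, 21], concerns the number of samples, which we do not study here.

Hardness is known for particular objectives. Mannor and Tsitsiklis [14] treat mean-variance optimization, and Brázdil et al. [5] treat discounted value-at-risk. Haase and Kiefer [10] prove PSPACE-hardness for the probability of staying within a budget, using quantified Subset Sum, and we follow them in using that problem. Poiani, Bernasconi and Celli [16] give an approximation scheme and a hardness result for the max@$k$ objective. These works do not determine the exponent of $1/\epsilon$.

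On the algorithmic side, rounding the values of monotone functions is the method of Halman et al. [11], and Theorem 2(a) is an additive version of it. The $\epsilon^{-1/2}$ rate for piecewise linear approximation of convex functions is classical [17]. We also use adaptive dyadic partitions [4, 8], a barrier argument of the kind used for nonlocal elliptic equations [6], and the Subset Sum lower bound of Abboud et al. [1].

Section 2 gives the model, the main theorem and the structural results. Section 3 presents the algorithm, and Section 4 proves the lower bounds.

## 2 Problem Set-up and Preliminary Analysis

### 2.1 Risk-sensitive Episodic Markov Decision Process

Fix a continuous, strictly increasing utility $U:[0,1]\to[0,1]$ with $U(0)=0$ and $U(1)=1$. We call $U$ *CARA* (constant absolute risk aversion) if it is linear or of the form $(e^{\beta y}-1)/(e^\beta-1)$. We call it *efficient* if it can be evaluated at a rational point to $k$ bits in polynomial time.

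An RS-MDP has finite state and action spaces, a horizon $H$ and an initial state $s_1$. For each $(h,s,a)$ it specifies a finitely supported law of the reward and next state $(r,s')$. The data are rational and have total bit length $n$. Rewards are nonnegative and normalized so that every trajectory collects at most $1$. Unreachable pairs $(h,s)$ are discarded. Splitting each step in two makes the rewards deterministic, so allowing a joint law of $(r,s')$ is only a convenience.

The optimal expected utility over all history-dependent policies is $V_1(s_1,0)$, where [3, 21]
$$V_{H+1}(s,y)=U(y),\qquad Q_h(s,y,a)=\mathbb E\,V_{h+1}(s',y+r),\qquad V_h(s,y)=\max_aQ_h(s,y,a).\tag{1}$$

The problem $\mathrm{Plan}(U)$ is to compute $V_1(s_1,0)$ to within a given $\epsilon\in(0,1/2)$. Finding an $\epsilon$-optimal first action is no easier. Indeed, one can add an initial action that pays $1$ with probability $v$ and $0$ otherwise, and then bisect on $v$.

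Throughout, $c,C>0$ denote constants that may depend on $U$ and on a fixed parameter $p$. They never depend on the MDP or on $\epsilon$.

### 2.2 Size of the Enlarged State Space

The following definition covers every finite enlargement of the state, whether or not it comes from rounding the cumulative reward.

**Definition 1 (Memory and Exponents).** A policy has *memory $M$* if it carries a label taking at most $M$ values at each $(h,s)$. Its action depends on $h$, $s$ and the label. Its next label depends on these and on $(a,r,s')$. Both choices may be randomized.

- $\omega_{\rm mem}(U)$ is the infimum of all $\omega\ge0$ such that every RS-MDP has an $\epsilon$-optimal policy with memory $\epsilon^{-\omega}\,\mathrm{poly}(n,\log(1/\epsilon))$.
- $\omega_{\rm time}(U)$ is the infimum of all $\omega\ge0$ such that $\mathrm{Plan}(U)$ can be solved in time $\epsilon^{-\omega}\,\mathrm{poly}(n,\log(1/\epsilon))$.

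Write $x_\pm=\max(\pm x,0)$. A *singularity of order* $q\in(0,2)$ is a function $u(x)=a^+x_+^q+a^-x_-^q$ that is not linear. Its *angle* is
$$\theta=\frac1\pi\arg\Big(a^+e^{i\pi(1-q)/2}+a^-e^{-i\pi(1-q)/2}\Big)\in(-1,1].\tag{2}$$
A convex kink has $(q,\theta)=(1,0)$, and a concave kink has $(q,\theta)=(1,1)$.

**Assumption 1 (Power-type Singularities).** The utility $U$ is efficient. There are rational points $c_1,\dots,c_m\in(0,1)$, with $m\ge0$, such that $U'$ exists and is locally Lipschitz on the rest of $[0,1]$. Near each $c_j$,
$$U(c_j+x)=(\text{an affine function})+u_j(x)+e_j(x).$$
Here $u_j$ is a singularity of rational order $q_j$ and angle $\theta_j$. For some $\zeta>0$, the remainder satisfies $|e_j^{(k)}(x)|\le C|x|^{q_j+\zeta-k}$ almost everywhere, for $k=0,1,2$.

Put $(q_0,\theta_0)=(1,0)$ and define the *index*
$$p(U)=\min_{0\le j,k\le m}\ \max\Big\{q_j,\ q_k,\ 1+\frac{q_j+q_k}2-|\theta_j-\theta_k|\Big\}.\tag{3}$$
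The pair $(0,0)$ gives $p(U)\le2$. If $q_j<1$, monotonicity forces $a_j^+\ge0\ge a_j^-$, and so $|\theta_j-\frac12|\le q_j/2$. It follows that $p(U)\ge1$.

**Theorem 1 (Classification).** The following statements hold unconditionally for $\omega=\omega_{\rm mem}$. If $U$ is efficient, they hold for $\omega=\omega_{\rm time}$, with the lower bounds assuming SETH.

(a) If $U$ is CARA, then $\omega(U)=0$.

(b) If $U$ is not CARA, then $\frac12\le\omega(U)\le1$.

(c) If $U$ is not CARA and satisfies Assumption 1, then $\omega(U)=1/p(U)$.

Part (a) is the classical recursion on the original state space [12]. Parts (b) and (c) follow from Theorems 2 and 3. Evaluating (3) gives the following cases.

**Corollary 1.** Under Assumption 1, a non-CARA utility has these exponents.

| Singularities of $U$ | $\omega(U)$ |
|---|---|
| None (e.g. quadratic, or log and power utility with positive initial wealth) | $1/2$ |
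| Convex kinks only | $1/2$ |
| At least one concave kink | $1$ |
| Only $-x_-^q$ with $1<q<2$ (a lower partial moment) | $1/q$ |
| Only $x_+^\alpha-\lambda x_-^\alpha$ with $0<\alpha<1$, $\lambda>0$ (prospect theory) | $\big[1+\frac\alpha2-\frac1\pi\arctan\big(\frac{\lambda-1}{\lambda+1}\tan\frac{\pi\alpha}2\big)\big]^{-1}$ |

**Remark 1.** In the last row, the exponent increases strictly with loss aversion, from $1/(1+\alpha)$ to $1$. For $\alpha=0.88$ and $\lambda=2.25$ it is $0.920\ldots$ Singularities at different points can also interact. Each of $\pm x|x|^{1/2}$ alone gives exponent $4/7$, but a utility containing both has exponent $2/3$.

### 2.3 Stable Generators

We now explain where the index comes from. The proofs for this subsection are in Appendix A.

Under Assumption 1, extend $U$ past $0$ and $1$ by point reflection, and multiply by a piecewise polynomial $C^2$ cutoff that equals $1$ on $[0,1]$. We choose the cutoff so that the extension is supported in $[-1,2]$ and has no new singularities. Equation (1) then defines $V_h(s,\cdot)$ on all of $\mathbb R$, and $V_1(s_1,0)$ is unchanged.

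Write $R_f(y,x)=f(y+x)-f(y)-xf'(y)$. For $1<p<2$ and $|\vartheta|\le(2-p)/2$, define $w_\pm\ge0$ and an operator $L$ by
$$w_+e^{i\pi(2-p)/2}+w_-e^{-i\pi(2-p)/2}=e^{-i\pi\vartheta},\qquad Lf(y)=\sum_{\tau=\pm1}w_\tau\int_0^\infty R_f(y,\tau x)\,\frac{dx}{x^{1+p}}.\tag{4}$$
This is the generator of a mean-zero $p$-stable process whose skewness is set by $\vartheta$. Thus $-LU(y)$ measures aversion to a small, fair, heavy-tailed gamble at wealth $y$.

We will use the following estimate. If $0<q<2$ and $|f^{(k)}(z)|\le C|z|^{q-k}$ for $k=0,1,2$, then
$$|R_f(z,x)|\le C'|z|^q\min\big\{|x/z|^2,\ |x/z|^{\max(q,1)}\big\}.\tag{5}$$
It follows from Taylor's formula when $|x|\le|z|/2$, and from the triangle inequality otherwise.

**Proposition 1.** Let $u$ be a singularity of order $q<p$ and angle $\theta$. There is $\kappa>0$ such that, for all $\sigma,\tau\in\{\pm1\}$,
$$M_{\sigma\tau}(u):=\int_0^\infty R_u(\sigma,\tau x)\frac{dx}{x^{1+p}}=\kappa\cos\pi\Big(\theta+\sigma\frac{p-q}2+\tau\frac{2-p}2\Big).$$
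Consequently, for $y\neq0$,
$$Lu(y)=\kappa|y|^{q-p}\cos\pi\Big(\theta-\vartheta+\operatorname{sgn}(y)\frac{p-q}2\Big).\tag{6}$$

Given $L$ and a constant $C_0$, let $\mathcal K$ be the set of uniform limits of smooth functions $f$ that are supported in $[-3,3]$ and satisfy $|f|\le C_0$ and $Lf\ge-C_0$.

**Proposition 2 (Below the Index).** Suppose Assumption 1 holds, $1<p<p(U)$, and $p\notin\{q_j\}$. There are $\vartheta$ with $|\vartheta|<(2-p)/2$ and a constant $C_0$ such that $\mathcal K$ contains:

- every function $y\mapsto\mathbb E\,U(y+Y)$, where $Y$ is a random variable in $[0,1]$;
- every value function $V_h(s,\cdot)$ of every RS-MDP.

**Proposition 3 (Above the Index).** Suppose Assumption 1 holds and $p(U)<2$. For every $p>p(U)$ sufficiently close to $p(U)$, there are rationals $\alpha_{j\sigma}\ge0$ such that
$$\sum_{j\ge1:\,q_j<p}\ \sum_{\sigma=\pm1}\alpha_{j\sigma}M_{\sigma\tau}(u_j)<0\qquad\text{for both }\tau=\pm1.$$

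## 3 Algorithm Design and Complexity Analysis

### 3.1 Value Iteration with an Adaptive Covering

Fix a rational $p$ as in Proposition 2. For a sufficiently large constant $C_*$, set
$$\gamma=\frac{p-1}2,\qquad\delta=\frac{\epsilon}{3H^2},\qquad K=\big\lceil(C_*H^2)^{1/\gamma}\big\rceil.$$

A *dyadic interval* is one obtained by repeatedly halving $[-4,4]$. Let $3I$ be the interval with the same center as $I$ and three times its length. Let $\beta_F(I)$ be the maximum distance on $3I$ between a function $F$ and its chord over $3I$. If $I=I_0\subset I_1\subset\dots\subset I_d=[-4,4]$ is the chain of ancestors of $I$, put
$$B_F(I)=\sum_{i=0}^d2^{-\lfloor ip\rfloor}\beta_F(I_i).$$

**Procedure $\mathrm{Cover}(F)$.**

1. Starting from $[-4,4]$, halve an interval $I$ whenever $|I|^p>\epsilon$ or $B_F(I)>5\epsilon$.
2. Cut each final interval into $K$ equal cells. The endpoints of the cells are the *knots*.
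3. Evaluate $F$ at the knots, rounding to within $\delta/2$, and use the value $0$ at $\pm4$. Return the linear interpolant, extended by $0$.

**Algorithm 1 (Value Iteration with Adaptive Covering).**

1. Let $\hat V_{H+1}(s,\cdot)$ be a piecewise linear function within $\delta$ of $U$.
2. For $h=H,\dots,1$ and each $s$, compute
$$\hat Q_h(s,y,a)=\mathbb E\,\hat V_{h+1}(s',y+r),\qquad \hat V_h(s,\cdot)=\mathrm{Cover}\big(\max_a\hat Q_h(s,\cdot,a)\big).$$
3. Output $\hat V_1(s_1,0)$ and the following policy. Its label is a knot $\bar y$, initially $0$. At $(h,s,\bar y)$ it plays a maximizer of $\hat Q_h(s,\bar y,\cdot)$. After observing $(r,s')$ at a step $h<H$, it takes as its label the largest knot of $\hat V_{h+1}(s',\cdot)$ not exceeding $\bar y+r$.

### 3.2 Theoretical Analysis

**Theorem 2.**

(a) For every $U$, there is an $\epsilon$-optimal policy with memory $O(H/\epsilon)$. If $U$ is efficient, this policy and the value to within $\epsilon$ can be computed in time $\epsilon^{-1}\mathrm{poly}(n,\log(1/\epsilon))$.

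(b) Suppose Assumption 1 holds and $p\in(1,p(U))\setminus\{q_j\}$ is rational. Algorithm 1 runs in time $\epsilon^{-1/p}\,\mathrm{poly}(n,\log(1/\epsilon))$. It returns the value to within $\epsilon$ and an $\epsilon$-optimal policy with memory
$$O\big(H^{4/(p-1)}\,\epsilon^{-1/p}\log(1/\epsilon)\big).$$

The memory bound in (b) does not depend on the numbers of states and actions. Its proof also applies to continuous reward distributions, as considered in [21].

### 3.3 Proof of Theorem 2

The existence of a short approximation to each $V_h$ is not enough. The algorithm sees only a perturbed copy of $V_h$, and compressing that copy could double the error at every step. Lemma 1 bounds the number of knots, and Lemma 2 prevents this growth of the error.

**Lemma 1.** If $f\in\mathcal K$, then $\sum_{|I|=t}\beta_f(I)\le Ct^{p-1}$, where the sum is over dyadic intervals of length $t$.

*Proof.* By uniform approximation we may take $f$ smooth. Fubini's theorem gives $\int Lf=0$. Also $Lf\ge-C_0$ everywhere, and $|Lf(y)|\le C|y|^{-1-p}$ for $|y|\ge4$. Hence $\|Lf\|_1\le C$.

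The Fourier symbol of $L$ is
$$\mathfrak m(\xi)=\sum_\tau w_\tau\int_0^\infty(e^{i\tau x\xi}-1-i\tau x\xi)\,x^{-1-p}dx.$$
It is positively homogeneous of degree $p$, satisfies $\mathfrak m(-\xi)=\overline{\mathfrak m(\xi)}$, and has negative real part for $\xi\ne0$.

The functions $|x|^{p-2}\mathbf 1\{\pm x>0\}$ have Fourier transforms $\Gamma(p-1)(\pm i\xi)^{1-p}$ [9]. At $\xi=1$ these two numbers are linearly independent over $\mathbb R$. So some real combination $G$ of the two functions has transform $i\xi/\mathfrak m(\xi)$.

By scaling, $\|G(\cdot+x)-G\|_1=C|x|^{p-1}$, which is finite because $1<p<2$. Comparing Fourier transforms gives $f'(\cdot+x)-f'=(G(\cdot+x)-G)*Lf$. Therefore
$$\|f'(\cdot+x)-f'\|_1\le C|x|^{p-1}.$$
The slope of a chord is the average of $f'$, so
$$\beta_f(I)\le\frac1{3t}\int_{|x|\le3t}\int_{3I}|f'(y+x)-f'(y)|\,dy\,dx.$$
The intervals $3I$ have bounded overlap, and summing over $I$ proves the claim. ∎

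**Lemma 2 (No Sharp Peaks).** Let $f\in\mathcal K$, let $\ell$ be affine, and put $g=f-\ell$. Let $I$ have length $t$ and center $z_I$. Suppose $E\ge t^p$ satisfies
$$g\le E\ \text{ on }3I,\qquad t^p\int_{\mathbb R\setminus3I}\frac{g_+(z)\,dz}{|z-z_I|^{1+p}}\le E.\tag{7}$$
Then, for all $y_0,y_1\in I$,
$$g(y_0)-g(y_1)\le C\,\big(2E-g(y_1)\big)\big(|y_0-y_1|/t\big)^\gamma.$$

*Proof.* We may again take $f$ smooth. Since $|\vartheta|<(2-p)/2<(1-\gamma)/2$, there is a singularity $v$ of order $\gamma$ and angle $\vartheta$ with both coefficients positive. Scale it so that $v(x)\ge|x|^\gamma$. Since $1<p-\gamma<2$, equation (6) gives $Lv(x)=-c|x|^{\gamma-p}$.

For a constant $C_1\ge2$, put $A=C_1(2E-g(y_1))\ge C_1E$ and
$$D(z)=g(z)-g(y_1)-A\,v\big((z-y_1)/t\big).$$
It suffices to show that $D\le0$ on $3I$. Suppose instead that $D$ has a positive maximum over $3I$ at $z^*$. Then $z^*\ne y_1$. Since $g-g(y_1)\le A/C_1$ on $3I$, we also have $|z^*-y_1|<t/2$. Thus $z^*$ is an interior point and $D'(z^*)=0$.

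In the integral defining $LD(z^*)$, points of $3I$ contribute at most $0$. Outside $3I$ we have $D\le g_+$ and $|z-z^*|\ge|z-z_I|/3$. So (7) gives $LD(z^*)\le CEt^{-p}$, with $C$ independent of $C_1$. On the other hand,
$$LD(z^*)\ge-C_0+cAt^{-p}\ge(cC_1-C_0)Et^{-p}.$$
For large $C_1$ these bounds contradict each other. ∎

**Lemma 3 (Covering).** Let $V\in\mathcal K$ and $\|F-V\|_\infty\le\epsilon$.

(i) $\mathrm{Cover}(F)$ has $O(K\epsilon^{-1/p}\log(1/\epsilon))$ knots, and its subdivision has depth $O(\log(1/\epsilon))$.

(ii) $\|\mathrm{Cover}(F)-V\|_\infty\le\|F-V\|_\infty+\delta$.

(iii) Suppose $f\in\mathcal K$, $f\le V$, and $(V-f)(\bar y)\le\epsilon$ at a knot $\bar y$. Then $(V-f)(y)\le(V-f)(\bar y)+\delta$ for every $y$ in a cell adjacent to $\bar y$.

*Proof.* We have $|\beta_F-\beta_V|\le2\epsilon$, and hence $|B_F-B_V|\le4\epsilon$.

(i) At depth $d$, intervals have length $t=8\cdot2^{-d}$. Lemma 1 gives
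$$\sum_{|I|=t}B_V(I)\le C\sum_{i=0}^d2^{-ip}\,2^i\,(2^it)^{p-1}=C(d+1)t^{p-1}.$$
If $t^p\le\epsilon$, an interval is halved only when $B_V(I)>\epsilon$. So at most $C(d+1)t^{p-1}/\epsilon$ intervals are halved at this depth. This bound is less than $1$ beyond depth $O(\log(1/\epsilon))$, and its sum over $t\le\epsilon^{1/p}$ is $O(\epsilon^{-1/p}\log(1/\epsilon))$. There are only $O(\epsilon^{-1/p})$ longer intervals.

(ii) Let $I$ be a final interval, of length $t$ and depth $d$. Then $t^p\le\epsilon$ and $B_V(I)\le9\epsilon$. Let $\ell_i$ be the chord of $V$ over $3I_i$, and write $\beta_i=\beta_V(I_i)$.

On $3I_{i-1}$ we have $|\ell_i-\ell_{i-1}|\le\beta_i+\beta_{i-1}$. Also $\ell_d=0$ and $|V|\le\beta_d$ everywhere. Telescoping gives, for every $k\ge0$,
$$|V(z)-\ell_0(z)|\le C\sum_{i\le\min(k,d)}2^{k-i}\beta_i\qquad\text{whenever }|z-z_I|\le2^kt.$$
Since $p>1$,
$$\sum_k2^{-kp}\sum_{i\le\min(k,d)}2^{k-i}\beta_i\le C\sum_i2^{-ip}\beta_i\le C\epsilon.$$
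Thus $g_V=V-\ell_0$ satisfies (7), and also $|g_V|\le E$ on $3I$, with $E=C\epsilon\ge\epsilon$.

By Lemma 2, $g_V$ varies by at most $3\eta E$ on each cell of $I$, where $\eta=CK^{-\gamma}$. Choose $C_*$ so that $11\eta E\le\delta$. Interpolating $V$ then incurs error at most $3\eta E\le\delta/2$. Interpolation does not increase the supremum norm of $F-V$, and rounding adds at most $\delta/2$.

(iii) Let $I$ be the final interval containing the cell. The function $g_f=f-\ell_0$ is at most $g_V$, so it also satisfies (7). Moreover $-g_f(\bar y)\le E+\epsilon\le2E$.

Put $X=g_f(\bar y)-g_f(y)$. Lemma 2 gives $X\le\eta(4E+X)$. Since $\eta\le1/2$, it follows that $X\le8\eta E$. Hence
$$(V-f)(y)-(V-f)(\bar y)=g_V(y)-g_V(\bar y)+X\le11\eta E\le\delta.\qquad∎$$

*Proof of Theorem 2(b).* **Value.** The Bellman update does not increase errors in the supremum norm. By Proposition 2, Lemma 3(ii) and backward induction,
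$$\|\hat V_h-V_h\|_\infty\le(H+2-h)\delta\le\epsilon,\qquad\|\hat Q_h-Q_h\|_\infty\le H\delta.$$

**Policy.** Cells have length at most $1/K\le1/H$, so all labels visited lie in $[-1,1]$. Let $Y$ be the future reward of the policy started at $(h,s,\bar y)$, and put $f_{h,s,\bar y}(y)=\mathbb E\,U(y+Y)$. This function lies in $\mathcal K$ and is at most $V_h(s,\cdot)$.

Let $D_h$ be the maximum of $V_h(s,\bar y)-f_{h,s,\bar y}(\bar y)$ over reachable pairs $(s,\bar y)$, with $D_{H+1}=0$. Write $\bar y'$ for the next label. If $D_{h+1}\le\epsilon$, then Lemma 3(iii) gives
$$f_{h,s,\bar y}(\bar y)=\mathbb E f_{h+1,s',\bar y'}(\bar y+r)\ge Q_h(s,\bar y,a)-D_{h+1}-\delta.$$
(For $h=H$ this is immediate.) The chosen action $a$ satisfies $Q_h(s,\bar y,a)\ge V_h(s,\bar y)-2H\delta$. Hence $D_h\le D_{h+1}+3H\delta$, and by induction $D_1\le\epsilon$. The memory bound is Lemma 3(i).

**Time.** At distance about $x$ from the nearest $c_j$ we have $|U''|\le Cx^{-2}$. A mesh of spacing $cx\sqrt\delta$ therefore approximates $U$ to within $\delta$ there. Since $U$ is Hölder continuous, $O(\log(1/\delta))$ dyadic values of $x$ suffice. Step 1 thus needs $O(\delta^{-1/2}\log(1/\delta))$ evaluations of $U$.

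If each $\hat V_{h+1}(s',\cdot)$ has at most $N$ knots, then $\max_a\hat Q_h(s,\cdot,a)$ has $N\,\mathrm{poly}(n)$ linear pieces, which are found by sorting the breakpoints. At each depth of Cover, each breakpoint lies in at most four intervals $3I$. All numbers have $\mathrm{poly}(n,\log(1/\epsilon))$ bits because the values are rounded at every step. The time bound follows. ∎

*Proof of Theorem 2(a).* Here we extend $U$ by the constant $1$ to the right. All cumulative rewards lie on a lattice whose denominator has $O(n)$ bits. Put $\delta'=\epsilon/(H+3)$.

Binary search for each multiple of $\delta'$ gives a nondecreasing step function $\hat V_{H+1}$ with $O(1/\delta')$ steps and $U-3\delta'\le\hat V_{H+1}\le U$ on the lattice. Apply (1), rounding each value function down to multiples of $\delta'$. Each result is nondecreasing and has $O(1/\delta')$ steps, and $V_1-\epsilon\le\hat V_1\le V_1$.

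Use the left endpoints of the steps as labels in step 3 of Algorithm 1. The label never exceeds the true cumulative reward. By monotonicity and backward induction, the policy earns at least $\hat V_1(s_1,0)$. ∎

## 4 Lower Bounds

**Theorem 3.** Let $U$ be any continuous, strictly increasing utility that is not CARA.

(a) $\omega_{\rm mem}(U)\ge1/2$. Under SETH, $\omega_{\rm time}(U)\ge1/2$.

(b) Under Assumption 1, both bounds hold with $1/p(U)$ in place of $1/2$.

(c) With $\epsilon$ written in binary, $\mathrm{Plan}(U)$ is PSPACE-hard under polynomial-time Turing reductions.

We use two known results.

- Under SETH, for every $\eta>0$ there is $\eta'>0$ such that Subset Sum with $N$ items and target $T$ cannot be solved in time $O(T^{1-\eta}2^{\eta'N})$ [1].
- It is PSPACE-complete to decide sentences $\mathsf Q_1x_1\cdots\mathsf Q_Nx_N:\sum_ix_ik_i=T$, where $\mathsf Q_i\in\{\exists,\forall\}$, $x_i\in\{0,1\}$, and $k_i,T$ are nonnegative integers in binary [18].

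### 4.1 Memoryless Advances

Since $U$ is increasing, the agent prefers more reward. To encode Subset Sum, we must make it prefer one exact amount, regardless of the order in which that amount is collected.

Fix a step $\Delta>0$, a number $\rho\in(0,1]$, and two nonnegative random rewards, called the *stopping* and *closing* lotteries. An *advance by* an integer $k\ge0$ draws an integer $X\geq0$ with $\mathbb P(X\ge i)=\rho^i$ (so $X=\infty$ if $\rho=1$).

- If $X\ge k$, it pays $k\Delta$ and the episode continues.
- Otherwise it pays $X\Delta$ plus the stopping lottery, and nothing more is earned.

An episode that survives all its advances receives the closing lottery.

By the memoryless property, advancing by $k$ and then by $k'$ has the same law as advancing by $k+k'$. The expected utility therefore depends only on the total planned advance $k$. We denote it by $P(k)$.

**Definition 2.** These data form a *peak of width $W$ and gap $\Gamma$* if the total reward is at most $1$ whenever $k\le2W$, and
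$$P(k)\le P(W)-\Gamma\qquad\text{for all }k\in\{0,\dots,2W\}\setminus\{W\}.$$

An advance by $k$ needs only $\mathrm{poly}(\log k)$ states. Split $\{0,\dots,k-1\}$ into $O(\log k)$ blocks whose lengths are powers of two. One transition chooses between survival and these blocks. Within a block, the binary digits of the offset of $X$ are independent, and digit $i$ equals $1$ with probability $\rho^{2^i}/(1+\rho^{2^i})$. They can thus be paid one at a time.

Likewise, a uniform random variable can be replaced by $b$ fair binary digits. Since $U$ is monotone with range $[0,1]$, this changes expected utility by at most $2^{-b}$. Rounding all probabilities to $b$ bits changes the value of any policy by at most $\mathrm{poly}(n)2^{-b}$. We always choose $b$ so that these errors are below one percent of the difference being tested, and we omit them from the notation. Paths are padded to a common horizon with zero rewards.

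### 4.2 A Peak for Every Utility

**Lemma 4.** If $U$ is not CARA, then for all large $W$ there is a peak of width $W$ and gap $\Gamma=c/(W^2\log W)$. It can be built in time $\mathrm{poly}(\log W)$ with $O(\log W)$ calls to $\mathrm{Plan}(U)$ at accuracy $\Gamma$.

*Proof.* Let $\xi$ be uniform on $[0,1]$. For rational $d>0$, the function $\tilde U(y)=\mathbb E\,U(y+d\xi)$ is $C^1$ and strictly increasing on $[0,1-d]$.

We claim that for some small $d$, the points $(\tilde U(y),\tilde U'(y))$ are not collinear. Otherwise, for every small $d$, we have $\tilde U'=\beta_d\tilde U+\text{const}$, and so
$$e^{\beta_d/4}=\frac{\tilde U(1/2)-\tilde U(1/4)}{\tilde U(1/4)-\tilde U(0)}.$$
As $d\to0$, the right side has a positive limit, so $\beta_d$ converges. Since $\tilde U\to U$, this would make $U$ CARA.

Fix such a $d$, and choose interior rationals $y_1<y_2<y_3$ that give non-collinear points. Consider the lottery on $\{y_1,y_3\}$ whose expected value of $\tilde U$ is $\tilde U(y_2)$. Its expected value of $\tilde U'$ differs from $\tilde U'(y_2)$. Call this lottery and the sure amount $y_2$ by the names $\Lambda_0,\Lambda_1$, ordered so that
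$$\psi(x)=\mathbb E\,\tilde U(\Lambda_1+x)-\mathbb E\,\tilde U(\Lambda_0+x)$$
has $\psi'(0)>0$. Choose a small rational $x_1>0$ and perturb the mixing probability to a nearby rational. Then $\psi$ is defined on $[-2x_1,2x_1]$, satisfies $\psi'\ge c$ there, and has a zero $x^*\in(-x_1,x_1)$.

Set
$$\rho=1-1/W,\qquad N=W\lceil4\log W\rceil,\qquad\Delta=x_1/(2N).$$
Choose a rational $y_0$ within $\Delta/4$ of $x^*-(W-\frac12)\Delta$. It can be found by bisection, because each value of $\psi$ is the difference of two instances of $\mathrm{Plan}(U)$ without choices. The bisection stops early if the estimate is within its error of zero. In that case the current point is within $O(\Gamma)=o(\Delta)$ of $x^*$.

The stopping lottery is $y_0+\Lambda_0+d\xi$. The closing lottery is the reward of one further advance by $N$, which uses the stopping lottery $y_0+\Lambda_1+d\xi$ and pays nothing extra on survival. All rewards are nonnegative, and all totals are at most $1$. Up to an error of at most $\rho^N\le W^{-4}$,
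$$P(k)=\sum_{i<N}(1-\rho)\rho^i\,\mathbb E\,\tilde U(\Lambda_0+y_0+i\Delta)+\sum_{k\le i<N}(1-\rho)\rho^i\,\psi(y_0+i\Delta).$$

The first sum does not depend on $k$. In the second, $\psi(y_0+i\Delta)$ is at most $-c\Delta/4$ for $i<W$ and at least $c\Delta/4$ for $i\ge W$. Also $(1-\rho)\rho^i\ge1/(16W)$ for $i\le2W$. Thus every $k\ne W$ loses at least $c\Delta/(64W)-2W^{-4}$, which has the required order. ∎

### 4.3 A Sharper Peak from the Singularities

**Lemma 5.** Suppose Assumption 1 holds, and let $p<2$ be a rational for which the conclusion of Proposition 3 holds. For all large $W$, a peak of width $W$ and gap $cW^{-p}$ can be built in time $\mathrm{poly}(\log W)$.

*Proof.* **Step 1: a lottery with a cusp.** For $y>0$, put
$$\phi_\tau(y)=y^{-p}\sum_{j,\sigma}\alpha_{j\sigma}R_{u_j}(\sigma,\tau y).$$
This function is continuous. By (5), it decays like a power at both $0$ and $\infty$. By Proposition 3, $\int_0^\infty\phi_\tau(y)\,dy/y<0$.

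Fix a small rational $d>0$ and let $z_k=d\,b^k$. As $b\uparrow1$, the Riemann sums $\log(1/b)\sum_{k\in\mathbb Z}\phi_\tau(x/z_k)$ converge to this integral, uniformly in $x>0$. Fix a rational $b<1$ such that
$$\sum_{k\in\mathbb Z}\phi_\tau(x/z_k)\le-c\qquad\text{for all }x>0\text{ and }\tau=\pm1.\tag{8}$$

Let $k_1=O(\log W)$ be the first index with $z_{k_1}\le W^{-2}$. Let $\Lambda$ take the value $c_j+\sigma z_k$ with probability proportional to $\alpha_{j\sigma}z_k^{p-q_j}$, for $0\le k\le k_1$. The total weight is bounded above and below by constants. Put $\Psi(x)=\mathbb E\,U(\Lambda+x)$.

Up to normalization, the singularities $u_j$ contribute the following to $R_\Psi(0,\tau x)$, by homogeneity:
$$\sum_{j,\sigma}\sum_{k=0}^{k_1}\alpha_{j\sigma}z_k^{p-q_j}R_{u_j}(\sigma z_k,\tau x)=x^p\sum_{k=0}^{k_1}\phi_\tau(x/z_k).$$

Let $x_0>0$ be a small rational, set $\Delta=x_0/W$, and suppose $\Delta\le x\le x_0$. The terms of (8) with $k<0$ sum to $O(x^{2-p})$. The terms with $k>k_1$ sum to $o(1)$ as $W\to\infty$, because there $x/z_k\ge x_0W$.

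Shrink $\zeta$ so that $p+\zeta<2$. By (5), the remainders $e_j$ contribute at most
$$C\sum_{j,k}z_k^{p+\zeta}\min\big\{(x/z_k)^2,(x/z_k)^{\max(q_j+\zeta,1)}\big\}\le Cx^{p+\zeta}.$$
Taking first $x_0$ small and then $W$ large, we obtain
$$R_\Psi(0,x)\le-c|x|^p\qquad\text{for }\Delta\le|x|\le x_0,\tag{9}$$
with $c$ independent of $x_0$ and $W$.

**Step 2: cancelling the slope.** Since $p>1$ and $p>q_j$,
$$0\le\Psi'(0)\le C\sum_{j,k}z_k^{p-q_j}(1+z_k^{q_j-1})\le C.$$
The lottery $\Lambda$ is bounded away from $0$, so $\Psi(0)-U(x_0)\ge c$ for small $x_0$. Hence
$$\nu=\frac{\Psi'(0)}{\Psi(0)-U(x_0)}$$
lies in $[0,C]$, uniformly in $x_0$ and $W$.

Take $\rho=e^{-\nu\Delta}$, stopping lottery $0$, and closing lottery $\Lambda-x_0$. For small $d$ and $x_0$, rewards are nonnegative and totals are at most $1$. We have
$$P(k)=\sum_{i<k}(1-\rho)\rho^iU(i\Delta)+\rho^k\Psi(x),\qquad x=(k-W)\Delta.$$
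Because $U$ is Lipschitz near $0$,
$$\begin{aligned}\rho^{-W}\big(P(k)-P(W)\big)&=(1-e^{-\nu x})U(x_0)+e^{-\nu x}\Psi(x)-\Psi(0)+O(x^2)\\&=x\big[\Psi'(0)-\nu(\Psi(0)-U(x_0))\big]+e^{-\nu x}R_\Psi(0,x)+O(x^2).\end{aligned}$$
The bracket vanishes by the choice of $\nu$. Since $p<2$, for small $x_0$ the bound (9) dominates the $O(x^2)$ term. The gap is therefore at least $c\Delta^p$.

Finally, $\Lambda$ has $O(\log W)$ atoms, each at distance at least $cW^{-2}$ from the singularities. Finite differences of $U$ then give $\nu$, and hence all transition probabilities, to any required number of bits in polynomial time. ∎

### 4.4 Proof of Theorem 3

Suppose that peaks of gap $\Gamma\ge cW^{-p}$ are available. By Lemma 4, this holds for every $p>2$. Under Assumption 1 with $p(U)<2$, it holds for $p$ arbitrarily close to $p(U)$ by Lemma 5. For (a) and (b), it therefore suffices to bound both exponents below by $1/p$.

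**Memory.** Let $W=2^J$. The MDP has three phases.

1. It advances by $1$.
2. For each $0\le i<J$, a fair coin decides whether to advance by $2^i$. All surviving paths then merge into one state.
3. For each $0\le i<J$, the agent decides whether to advance by $2^i$.

The total planned advance is $1+X+Y$, where $X$ is uniform on $\{0,\dots,W-1\}$ and $Y$ is chosen by the agent. Taking $Y=W-1-X$ gives value $P(W)$.

Consider a policy with memory $M$, and fix its internal randomness. Along surviving paths, its label at the merged state is a function of $X$, and $Y$ is a function of that label. Thus $1+X+Y=W$ for at most $M$ values of $X$. The policy loses at least $(1-M/W)\Gamma$.

For $\epsilon=\Gamma/3$, an $\epsilon$-optimal policy therefore needs $M\ge W/2\ge c\epsilon^{-1/p}$. The MDP has size $\mathrm{poly}(\log W)$, so $\omega_{\rm mem}(U)\ge1/p$.

**Time.** Take a Subset Sum instance $k_1,\dots,k_N\le T$, and put $W=NT$, increased to a constant if necessary. The MDP advances by $W-T$. Then, for each $i$, the agent decides whether to advance by $k_i$.

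A deterministic policy amounts to a choice of subset. The optimal value is $P(W)$ if some subset sums to $T$, and it is at most $P(W)-\Gamma$ otherwise. The number $P(W)$ is itself the value of an MDP without choices. Two calls to $\mathrm{Plan}(U)$ at accuracy $\Gamma/10$ therefore decide the instance.

All MDPs involved have size $\mathrm{poly}(N,\log T)$. An algorithm with exponent $\omega<1/p$ would solve Subset Sum in time $T^{\omega p}\,\mathrm{poly}(N,\log T)$, including the calls made in Lemma 4. This contradicts SETH.

**Part (c).** Use the same MDP with the peak of Lemma 4 and $W\ge T+\sum_ik_i$. Let the agent set the existential variables, and let fair coins set the universal ones. If the sentence is true, the value is $P(W)$. If it is false, every policy misses the target for some sequence of coins, so the value is at most $P(W)-2^{-N}\Gamma$. Polynomially many bits of accuracy separate these cases. ∎

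## 5 Conclusion

For utilities with power-type singularities, the index (3) determines both how large the enlarged state space must be and, under SETH, how long planning takes. Below the index, all value functions are subharmonic up to a constant for a stable process, and they can be compressed. Above it, translates of the utility combine into a peak that encodes Subset Sum.

For utilities outside Assumption 1, including those singular at an endpoint of the reward range, we have located the exponent only within $[1/2,1]$. We have also not optimized the polynomial dependence on $H$. Both questions remain open.

## A Proofs for Section 2.3

### A.1 Proof of Proposition 1

The integrals converge absolutely by (5). First let $u=x_+^q$. Then $M_{--}=0$, and the other three entries are Beta integrals, with $\Gamma(\cdot)$ denoting the Gamma function:
$$\begin{aligned}M_{-+}&=\int_1^\infty(x-1)^q\frac{dx}{x^{1+p}}=\frac{\Gamma(q+1)\Gamma(p-q)}{\Gamma(p+1)},\\M_{++}&=\int_0^\infty\big((1+x)^q-1-qx\big)\frac{dx}{x^{1+p}}=\frac{\Gamma(-p)\Gamma(p-q)}{\Gamma(-q)},\\M_{+-}&=\int_0^\infty\big((1-x)_+^q-1+qx\big)\frac{dx}{x^{1+p}}=\frac{\Gamma(-p)\Gamma(q+1)}{\Gamma(q+1-p)}.\end{aligned}$$
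The last two follow by integrating by parts twice. For $M_{+-}$, this is done for $q>1$, and the identity extends to $q>0$ by analyticity.

Put $\kappa_0=M_{-+}/|\sin\pi p|$. Euler's reflection formula gives
$$(M_{++},M_{+-},M_{-+},M_{--})=\kappa_0\big(-\sin\pi q,\ \sin\pi(p-q),\ -\sin\pi p,\ 0\big).$$
In all four cases this equals
$$\kappa_0\operatorname{Re}\big[e^{i\pi(1-q)/2}\,e^{i\pi(\sigma(p-q)+\tau(2-p))/2}\big].$$

Since $M_{\sigma\tau}(x_-^q)=M_{-\sigma,-\tau}(x_+^q)$, the same formula holds for $x_-^q$ with the first exponential conjugated. Linearity and (2) give the first claim. Homogeneity and (4) give (6). ∎

### A.2 Proof of Proposition 2

**Choice of $\vartheta$.** Let $\mathcal J=\{j\ge0:q_j<p\}$, which contains $0$. For $j\in\mathcal J$, consider the open interval with center $\theta_j$ and radius $(1+q_j-p)/2$. Since $p<p(U)$, formula (3) shows that these intervals are nonempty and intersect pairwise. They therefore have a common point $\vartheta$.

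The case $j=0$ gives $|\vartheta|<(2-p)/2$. For $j\in\mathcal J\setminus\{0\}$, we get $q_j-p>-1$ and $|\theta_j-\vartheta|+(p-q_j)/2<1/2$. By (6), $Lu_j(z)\ge c|z|^{q_j-p}$.

**A lower bound on $LU$.** Outside small neighborhoods of the $c_j$, the function $LU$ is bounded. It is also bounded near $c_j$ when $q_j>p$, because there $|R_U(y,x)|\le C|x|^{q_j}$ for small $x$.

Now suppose $q_j<p$, and shrink $\zeta$ so that $q_j+\zeta<p$. Split the integrals defining $LU(c_j+z)$ and $Lu_j(z)$ at a small fixed value of $x$. The outer parts are $O(1+|z|^{q_j-1})$. By (5), the inner parts differ by $O(|z|^{q_j+\zeta-p})$. Hence
$$LU(c_j+z)=Lu_j(z)+o(|z|^{q_j-p})\qquad(z\to0),$$
which is positive for small $z\ne0$. So $LU\ge-C$ off the points $c_j$.

The same estimates show that $y\mapsto\int|R_U(y,x)|\,|x|^{-1-p}dx$ is locally integrable, since $q_j-p>-1$. Also, $U$ is absolutely continuous. For a nonnegative mollifier $\chi$, Fubini's theorem now gives
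$$L(U*\chi)=(LU)*\chi\ge-C.$$

**Propagation.** This inequality is preserved by translations and averages, which proves the first claim.

For the second, run (1) from $U*\chi$, replacing the maximum over the action set $\mathcal A$ by
$$\Phi(z)=\eta\log\Big(|\mathcal A|^{-1}\sum_ae^{z_a/\eta}\Big).$$
The function $\Phi$ is smooth and convex, and its gradient is a probability vector. For smooth $f=(f_a)$, convexity gives
$$R_{\Phi(f)}(y,x)\ge\sum_a\partial_a\Phi(f(y))\,R_{f_a}(y,x).$$
So $\Phi$ preserves the inequality $Lf\ge-C$.

Since $\Phi$ lies between the minimum and the maximum of its arguments, the resulting functions are uniformly bounded. They are supported in $[-3,3]$ because total rewards lie in $[0,1]$. They converge uniformly to $V_h(s,\cdot)$ as $\eta\to0$ and $\chi$ concentrates at $0$. ∎

### A.3 Proof of Proposition 3

Take $p\in(p(U),2)$ so close to $p(U)$ that no $q_j$ or $1+q_j$ lies in $(p(U),p]$. Suppose no nonnegative real coefficients $\alpha_{j\sigma}$ work. Then the cone generated by the vectors $(M_{\sigma+}(u_j),M_{\sigma-}(u_j))$ misses the open negative quadrant.

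Separation gives a nonzero pair $w_\pm\ge0$ with $\sum_\tau w_\tau M_{\sigma\tau}(u_j)\ge0$ for all $j$ with $q_j<p$ and both $\sigma$. After scaling, this pair corresponds through (4) to some $\vartheta$ with $|\vartheta|\le(2-p)/2$.

Fix $j\ge1$ with $q_j<p$. Put $s=p-q_j$ and $x=\theta_j-\vartheta$, so that $s\in(0,2)\setminus\{1\}$ and $|x|<3/2$. By (6), $\cos\pi(x\pm s/2)\ge0$ for both signs. Equivalently,
$$\cos(\pi x)\cos(\pi s/2)\ge|\sin\pi x|\,\sin(\pi s/2).\tag{10}$$

Suppose $s>1$. Then (10) forces $|x|\ge(3-s)/2$. But in this case $q_j<1$, and our choice of $p$ gives $p(U)\ge1+q_j>1$. The pair $(0,j)$ in (3) then gives $|\theta_j|<(1+q_j)/2$. Hence
$$|x|<\frac{1+q_j}2+\frac{2-p}2=\frac{3-s}2,$$
a contradiction.

So $s<1$, and (10) gives $|x|\le(1-s)/2$. Thus
$$|\theta_j-\vartheta|\le\frac{1+q_j-p}2\qquad\text{whenever }q_j<p,$$
and this includes $j=0$.

Let $(j,k)$ attain the minimum in (3). Then $q_j,q_k\le p(U)<p$, and the triangle inequality gives
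$$p\le1+\frac{q_j+q_k}2-|\theta_j-\theta_k|\le p(U),$$
a contradiction. Suitable real coefficients therefore exist. The required inequalities are strict, so the coefficients can be taken rational. ∎
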